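# Small divisors in needlet estimation for derivatives of a probability density function on the $d$-torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimation in supremum norm of a derivative $P(\partial)f$ of a density on the $d$-torus, when Besov regularity is required of that derivative only. We show that the minimax risk then depends on the arithmetic of the coefficients of $P$. For products of directional derivatives, and for all homogeneous operators if $d=2$, we characterize the risk up to constants and attain it adaptively by needlet thresholding. For derivatives along one direction, the classical rate holds if and only if a small divisor condition is satisfied, and the best guaranteed exponent is an explicit function of the Diophantine exponents of the direction. Almost every direction has the best possible exponent, while for a Baire generic direction the risk oscillates between two different powers of the sample size.

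- **Keywords and Phrases:** Local thresholding, needlets, density derivatives, minimax rates, small divisors, Diophantine exponents.
- **AMS Classification:** 62G07, 62G20, 42C40, 11J13.

## 1. Introduction and background

Derivatives of a probability density are used to locate modes, to follow gradient lines and to cluster data (Fukunaga and Hostetler, 1975). The relevant loss is often the supremum norm, which controls, for example, the displacement of cluster boundaries (Chen et al., 2017). Since Stone (1980), it has been understood that the optimal rate for estimating a derivative depends on the differential operator only through its order. Adaptive procedures are given by Lepski (2016), and recent results on the torus by Bonis et al. (2026). These works impose regularity on the density itself.

Wavelet thresholding for densities goes back to Donoho et al. (1996); for the supremum norm, see Giné and Nickl (2009). Baldi et al. (2009) extended it to the needlets of Narcowich et al. (2006). Durastanti and Turchi (2021) used derivatives of toroidal needlets to estimate a partial derivative $D^mf$ of order $\mu$ on $\mathbb T^d$. For $f$ in a ball of the Besov space $\mathcal B^{s+\mu}_{r,q}$, their rate in supremum norm is
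$$
\Big(\frac{\log n}{n}\Big)^{\frac{\sigma}{2\sigma+2\mu+d}},\qquad \sigma=s-\frac dr .\tag{1.1}
$$
We call (1.1) the *classical rate*. In their Section 2.4, they treat the conditions $f\in\mathcal B^{s+\mu}_{r,q}$ and $D^mf\in\mathcal B^s_{r,q}$ as equivalent. This is true on the circle. For $d\ge2$ the second condition is much weaker, since $\partial_1$ annihilates every function of the second coordinate. That example, however, relies on the orbits of $\partial_1$ being closed. For most directions, or for the partial derivatives on most flat tori, the orbits are dense and only constants are annihilated.

The goal of this paper is to answer the resulting question: *if only the derivative being estimated is known to be smooth, how does the minimax rate depend on the direction of differentiation?*

The answer is arithmetic. Suppose, for instance, that $\partial_1f+c\,\partial_2f$ lies in a ball of $\mathcal B^2_{\infty,\infty}(\mathbb T^2)$ and that $c$ has irrationality exponent $\nu$. Then the largest $\alpha$ for which the minimax risk is at most $n^{-\alpha+o(1)}$ is
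$$
\min\Big\{\frac14,\ \frac{2(\nu+1)}{9\nu+5}\Big\}.
$$
The reason is that a good rational approximation of $c$ lets the density pile up along a closed geodesic while its derivative stays small. The sampling noise is large on that geodesic.

We first reduce the minimax problem to an extremal problem for nonnegative trigonometric polynomials (Theorems 5 and 6). We then give necessary and sufficient conditions for the classical rate (Theorem 7), describe typical directions (Theorem 8), and compute the exponent for every direction in every dimension, as well as for every homogeneous operator on $\mathbb T^2$ (Theorem 9).

The closest precedent we know is Johnstone and Raimondo (2004), where Diophantine approximation governs boxcar deconvolution. There the small divisors are eigenvalues of an operator that must be inverted. Here the observations are direct, and the divisors act only through the variance. That large values of a density can affect minimax rates is known from Birgé (2014). Thresholds adapted to the local variance are taken from Juditsky and Lambert-Lacroix (2004), Reynaud-Bouret et al. (2011) and, for needlets, Gautier and Le Pennec (2018). The link between small divisors and regularity on the torus is classical (Greenfield and Wallach, 1972; Rüssmann, 1975).

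Section 2 collects the background on needlets, Besov spaces and lattice points. Section 3 defines the estimator and states the main results. Section 4 gives examples, and Section 5 contains the proofs.

## 2. Some preliminary results

Throughout, $d\geq2$ and $P$ is a nonzero real homogeneous polynomial of degree $\mu\ge1$ on $\mathbb R^d$. We fix $L>0$, $1\le r,q\le\infty$ and $s>d/r$. We put $\sigma=s-d/r$ and denote the conjugate exponents by $r',q'$. The constants in $\lesssim$, $\gtrsim$ and $\approx$ may depend on these parameters, on fixed cutoff functions and on the threshold constant. They never depend on the density, the scale or the sample size $n$, which is assumed large.

### 2.1 Harmonic analysis on the torus

We equip $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with the uniform probability measure, so the uniform density equals $1$. Let $S_\ell(\vartheta)=e^{i\langle\ell,\vartheta\rangle}$ for $\ell\in\mathbb Z^d$, and let $a_\ell(g)$ be the Fourier coefficients of $g$. We say that $g$ has *degree at most $t$* if $a_\ell(g)=0$ for $|\ell|>t$. Writing $|\vartheta|$ for the distance to the origin, set
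$$W_t(\vartheta)=t^d(1+t|\vartheta|)^{-d-1},\qquad t\ge1.$$

**Lemma 1.** *Let $\chi\in C_c^\infty(\mathbb R^d)$ and $\chi_1,\dots,\chi_p\in C_c^\infty(\mathbb R)$, with $p\ge0$. For $t\ge1$, $\delta_i>0$ and unit vectors $\omega_i$, let*
$$
G=\sum_\ell\chi(\ell/t)\prod_{i=1}^p\chi_i\big(\langle\ell,\omega_i\rangle/\delta_i\big)\,S_\ell ,
$$
*and let $N$ be the number of nonzero terms. Then, uniformly in $t$ and the $\delta_i$,*
$$\|G*g\|_r\lesssim\|g\|_r,\qquad \|G*g\|_\infty\lesssim N^{1/r}\|g\|_r.$$
*If $p=0$, then also $|G|\lesssim W_t$.*

The Fejér kernel of a finite set $E\subset\mathbb Z^d$ is $F_E=|E|^{-1}|\sum_{\ell\in E}S_\ell|^2$. It is a density with frequencies in $E-E$, and $\|F_E\|_\infty=F_E(0)=|E|$. For $E=\{|\ell|\le t/2\}$ we write $F_t$. This kernel has degree at most $t$, and
$$
F_t(\vartheta)\gtrsim t^d\quad\text{for }|\vartheta|\le1/t.\tag{2.1}
$$

### 2.2 Toroidal needlets and their derivatives

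Let $\varphi$ be smooth, even, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$, and assume that $\varphi(x/2)-\varphi(x)=b^2(x)$ for a smooth even $b\ge0$. For $j\ge0$, let $\{\xi_{j,k}\}$ be the regular grid with $K_j=2^{(j+2)d}$ points. The toroidal needlets are
$$
\psi_{j,k}(\vartheta)=K_j^{-1/2}\sum_\ell b(|\ell|/2^j)\,S_\ell(\vartheta-\xi_{j,k}).
$$
The grid is an exact cubature for the frequencies involved, so that
$$
\sum_k\langle g,\psi_{j,k}\rangle\psi_{j,k}=\sum_\ell b^2(|\ell|/2^j)\,a_\ell(g)S_\ell=:\Delta_jg,
$$
and $g=a_0(g)+\sum_{j\ge0}\Delta_jg$. Lemma 1 gives
$$
|P(\partial)\psi_{j,k}|\lesssim2^{j(\mu-d/2)}W_{2^j}(\cdot-\xi_{j,k}),\qquad
\Big\|\sum_kc_k\psi_{j,k}\Big\|_\infty\lesssim2^{jd/2}\max_k|c_k|.\tag{2.2}
$$

### 2.3 Besov spaces and the height function

For a distribution $g$ of mean zero, let $\|g\|_{\mathcal B^s_{r,q}}$ be the $\ell^q$-norm of $(2^{js}\|\Delta_jg\|_r)_{j\ge0}$. Our model is
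$$
\mathcal F=\big\{f\text{ a probability density on }\mathbb T^d:\ \|P(\partial)f\|_{\mathcal B^s_{r,q}}\le L\big\},
$$
with derivatives taken in the sense of distributions. This class is convex and translation invariant, and it contains $1$. For $f\in\mathcal F$, write $g=P(\partial)f$ and $\beta_{j,k}=\langle g,\psi_{j,k}\rangle$. By Lemma 1,
$$
\|\Delta_jg\|_\infty\lesssim2^{-j\sigma},\qquad|\beta_{j,k}|\lesssim2^{-j(\sigma+d/2)}.\tag{2.3}
$$
Thus $g$ is continuous, although $f$ need not be bounded. The usual bound on $\|f\|_\infty$ will be replaced by the *height function*
$$
M(t)=\max\{\|f\|_\infty:\ f\in\mathcal F\text{ has degree at most }t\},\qquad t\ge1 .
$$
It is nondecreasing and at least $1$. A subspace of $\mathbb R^d$ is called *rational* if it is spanned by integer vectors.

**Lemma 2.** *(i) For all $f\in\mathcal F$, $\|W_t*f\|_\infty\lesssim M(t)$. Moreover, $M(2t)\lesssim M(t)$.*

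*(ii) Let $U,V$ be rational subspaces such that $P=0$ on $U$ and $P$ has no zero in $V\setminus\{0\}$. Then $t^{\dim U}\lesssim M(t)\lesssim t^{d-\dim V}$. In particular, $M(t)\lesssim t^{d-1}$ for every $P$.*

### 2.4 Lattice points and Diophantine exponents

We call $P$ *split* if
$$
P(\xi)=Q(\xi)\prod_{i=1}^p\langle\xi,\omega_i\rangle^{m_i},\tag{2.4}
$$
where $p\geq 0$, $m_i\ge1$, the $\omega_i$ are pairwise nonparallel unit vectors, and $Q$ is a homogeneous polynomial, possibly constant, with no zero in $\mathbb R^d\setminus\{0\}$. Products of directional derivatives are split. If $d=2$, every $P$ is split.

For $t\ge1$ and $\delta\in(0,t]^p$, put
$$
N=N(t,\delta)=\#\{\ell\in\mathbb Z^d:\ |\ell|\le t,\ |\langle\ell,\omega_i\rangle|\le\delta_i\text{ for all }i\},
$$
$$
A=A(t,\delta)=t^\mu\prod_i(\delta_i/t)^{m_i},\qquad h(t,\delta)=\min\Big\{N,\ \frac{N^{1/r}}{t^sA}\Big\}.
$$

**Proposition 3.** *Let $P$ be split, and let $M^*(T)=\sup\{h(t,\delta):1\le t\le T,\ \delta\in(0,t]^p\}$. Then*
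$$
M^*(T)\lesssim M(T)\lesssim(\log2T)^{p+1}M^*(T).
$$

For a sublattice $\Gamma\subset\mathbb Z^d$, let $H(\Gamma)\ge1$ be its covolume in its span, and let $\pi_\Gamma$ be the orthogonal projection onto that span. Given a unit vector $\omega$ and $1\le k\le d$, define $\nu_k(\omega)$ as the supremum of the $\nu\ge1$ such that
$$
|\pi_\Gamma\omega|\le H(\Gamma)^{-\nu}
$$
for sublattices $\Gamma$ of rank $k$ and arbitrarily large covolume. If there is no such $\nu$, put $\nu_k(\omega)=1$. In particular, $\nu_d=1$.

Up to normalization, these are the exponents of approximation by rational subspaces of Schmidt (1967) and Laurent (2009). If $d=2$ and $\omega$ is parallel to $(1,c)$, then $\nu_1(\omega)$ is the irrationality exponent of $c$, with the value $\infty$ for rational $c$.

## 3. Local thresholding and small divisors

### 3.1 The construction of the estimator

Let $X_1,\dots,X_n$ be independent with density $f\in\mathcal F$, and set
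$$
\widehat\beta_{j,k}=\frac{(-1)^\mu}n\sum_{i=1}^nP(\partial)\psi_{j,k}(X_i),\qquad
\widehat v_{j,k}=\frac1n\sum_{i=1}^nW_{2^j}(X_i-\xi_{j,k}).
$$
The first statistic is unbiased for $\beta_{j,k}$. The second measures the size of $f$ near $\xi_{j,k}$. The thresholds and the truncation level are
$$
\tau_{j,k}=\kappa\,2^{j\mu}\sqrt{(1+\widehat v_{j,k})\frac{\log n}n},\qquad
J_n=\Big\lfloor\frac1{d+2\mu}\log_2\frac n{\log n}\Big\rfloor .
$$
Let $\eta(u,\tau)$ be either the hard rule $u\mathbb 1\{|u|\ge\tau\}$ or the soft rule $\operatorname{sign}(u)(|u|-\tau)_+$. The estimator is
$$
\widehat g_n=\sum_{j<J_n}\sum_k\eta(\widehat\beta_{j,k},\tau_{j,k})\,\psi_{j,k}.
$$
It differs from that of Durastanti and Turchi (2021) by the factor $1+\widehat v_{j,k}$. It uses neither $s,r,q,L$ nor any Diophantine information on $P$.

### 3.2 A probabilistic result on the empirical coefficients

**Lemma 4.** *There is $\kappa_0=\kappa_0(d,P,\varphi)$ such that, for $\kappa\ge\kappa_0$ and $f\in\mathcal F$, with probability $1-O(n^{-3})$,*
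$$
2|\widehat\beta_{j,k}-\beta_{j,k}|\le\tau_{j,k}\lesssim2^{j\mu}\sqrt{M(2^j)\frac{\log n}n}\qquad\text{for all }j<J_n\text{ and all }k.
$$

### 3.3 The main results

The minimax risk is
$$\mathcal R_n=\inf_{\widehat g}\sup_{f\in\mathcal F}\mathbb E_f\|\widehat g-P(\partial)f\|_\infty .$$
Let $t_n$ be the largest power of two satisfying $t^{2\sigma+2\mu+d}M(t)\le n/\log n$. By Lemma 2,
$$
t_n^{2\sigma+2\mu+d}M(t_n)\approx\frac n{\log n},\qquad\log t_n\approx\log n.\tag{3.1}
$$

**Theorem 5 (Upper bound).** *For every $P$ and every $\kappa\ge\kappa_0$,*
$$\sup_{f\in\mathcal F}\mathbb E_f\|\widehat g_n-P(\partial)f\|_\infty\lesssim t_n^{-\sigma}.$$

**Theorem 6 (Lower bound).** *For every $P$, $\mathcal R_n\gtrsim t_n^{-\sigma}/\sqrt{\log n}$. Moreover, $\mathcal R_n\approx t_n^{-\sigma}$ in each of the following cases:*

*(a) $P$ is split;*

*(b) $M$ is bounded;*

*(c) Lemma 2(ii) applies with $\dim U+\dim V=d$.*

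Let $\overline\gamma$ and $\underline\gamma$ be the upper and lower limits of $\log M(t)/\log t$, and put
$$\alpha(\gamma)=\frac{\sigma}{2\sigma+2\mu+d+\gamma}.$$
Every large power of two equals $t_n$ for some $n$. Hence the two theorems give, for every $P$,
$$
\liminf_{n\to\infty}\frac{\log(1/\mathcal R_n)}{\log n}=\alpha(\overline\gamma),\qquad
\limsup_{n\to\infty}\frac{\log(1/\mathcal R_n)}{\log n}=\alpha(\underline\gamma).\tag{3.2}
$$
Thus the growth of $M$ adds to the effective dimension. The next result decides when the classical rate survives, with no logarithmic margin. We use the convention $1/0=\infty$.

**Theorem 7 (Criterion for the classical rate).** *If $M$ is bounded, then $\mathcal R_n$ is of the order (1.1). Otherwise, the ratio of $\mathcal R_n$ to (1.1) tends to infinity. Furthermore:*

*(i) If $r=q=2$ and $P$ is arbitrary, then $M$ is bounded if and only if*
$$\sum_{\ell\ne0}P(\ell)^{-2}|\ell|^{-2s}<\infty .$$

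*(ii) If $P(\xi)=\langle\xi,\omega\rangle^\mu$ and $r,q$ are arbitrary, then $M$ is bounded if and only if*
$$
\big(2^{-js}\Omega_j^{-\mu}\big)_{j\ge0}\in\ell^{q'},\qquad\text{where }\ \Omega_j=\min_{0<|\ell|\le2^j}|\langle\ell,\omega\rangle| .
$$

For $q=1$, the condition in (ii) is exactly the Diophantine condition $\inf_{\ell\ne0}|\ell|^{s/\mu}|\langle\ell,\omega\rangle|>0$.

To quantify the loss when these conditions fail, define the nondecreasing functions
$$
\gamma_k(x)=\frac{(kx-\mu-s)_+}{x+1/r'}\quad(1\le x<\infty),\qquad\gamma_k(\infty)=k .
$$

**Theorem 8 (Typical directions).** *Fix $Q$ and $m_1,\dots,m_p$ in (2.4), with $p\ge1$. Let $m^*=\max_im_i$ and $\gamma^*=\gamma_d(m^*)$, so that $\gamma^*<d-1$.*

*(i) For all $(\omega_1,\dots,\omega_p)$, $M(t)\gtrsim t^{\gamma^*}$. In particular, the classical rate always fails if $s<dm^*-\mu$.*

*(ii) For almost all $(\omega_1,\dots,\omega_p)$, $\underline\gamma=\overline\gamma=\gamma^*$, and the classical rate holds if $s>dm^*-\mu$.*

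*(iii) For a residual set of $(\omega_1,\dots,\omega_p)$, $\underline\gamma=\gamma^*$ and $\overline\gamma=d-1$. For these directions the two limits in (3.2) differ.*

**Theorem 9 (The Diophantine exponent).** *Let $P$ be as in (2.4), with $p\geq1$. If $p=1$ or $d=2$, then*
$$
\overline\gamma=\max_{1\le i\le p}\ \max_{1\le k\le d}\ \gamma_k\big(m_i\,\nu_k(\omega_i)\big).
$$

**Remark 10.** If $p=0$, the operator is elliptic and $M$ is bounded by Lemma 2(ii). So $\overline\gamma$ is determined for every homogeneous operator on $\mathbb T^2$. For $d\ge3$ and $p\ge2$, it is determined by the count in Proposition 3, but we have no closed formula valid for all directions. For general nonsplit operators, the growth of $M$ is left open.

## 4. Examples

**A transport derivative.** If the first angle is a periodic time, then $\partial_1f+c\,\partial_2f$ is the rate of change seen by an observer rotating at speed $c$. Take $d=2$, $r=q=\infty$ and $s=2$, and let $\nu$ be the irrationality exponent of $c$. Theorem 9 gives $\overline\gamma=(\nu-3)_+/(\nu+1)$, and Theorems 6–8 complete the following table.

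| Speed $c$ | Minimax risk |
|---|---|
| $\nu<3$, which includes almost all $c$ and all algebraic irrationals | $\mathcal R_n\approx(\log n/n)^{1/4}$ |
| $3\le\nu<\infty$ | lower limit in (3.2) equal to $2(\nu+1)/(9\nu+5)$ |
| rational | $\mathcal R_n\approx(\log n/n)^{2/9}$ |
| in a residual set | limits in (3.2) equal to $2/9$ and $1/4$ |

Since $\nu$ takes every value in $[2,\infty]$, every exponent in $[2/9,1/4]$ occurs.

**Exponents of higher rank.** Keep $\mu=1$ and the same Besov parameters, but let $d=3$ and let $\omega$ be parallel to $(1,c,0)$. Then $\nu_1=\infty$ and $\nu_2=\nu$, so $\overline\gamma=\max\{1,(2\nu-3)/(\nu+1)\}$. The usual small divisor exponent $\nu_1$ therefore does not determine the rate.

**Partial derivatives on flat tori.** A linear change of variables turns $D^m$ on $\mathbb R^d/\Lambda$ into a split operator on $\mathbb T^d$. The classical rate holds for almost every lattice $\Lambda$ if $s>d\max_im_i-|m|$, and for no lattice if $s<d\max_im_i-|m|$. The square lattice is a worst case, with $M(t)\approx t^{d-1}$.

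**Wave operators.** Let $r=q=2$ and let $P$ have integer coefficients. Since $s>d/2$, Theorem 7(i) says that the classical rate holds if and only if $P$ has no nontrivial integer zero. On $\mathbb T^3$, this gives
$$
\mathcal R_n\approx\Big(\frac{\log n}n\Big)^{\frac{s-3/2}{2s+4}}\quad\text{for }\partial_1^2+\partial_2^2-3\partial_3^2 .
$$
In contrast, Theorem 6(c) with $U=\mathbb R(1,1,1)$ and $V=\{\xi_3=0\}$ gives
$$
\mathcal R_n\approx\Big(\frac{\log n}n\Big)^{\frac{s-3/2}{2s+5}}\quad\text{for }\partial_1^2+\partial_2^2-2\partial_3^2 .
$$

## 5. Proofs

### 5.1 Auxiliary results on kernels and lattice points

**Proof of Lemma 1.** Each factor of the multiplier, viewed as a function on $\mathbb R^d$, is the Fourier transform of a complex measure whose total variation does not depend on $t$, $\delta_i$ or $\omega_i$. The function $G$ is the density of the image on $\mathbb T^d$ of the convolution of these measures. Hence $\|G\|_1\lesssim1$. Since $\|G\|_\infty\lesssim N$, we get $\|G\|_{r'}\lesssim N^{1/r}$, and Young's inequality gives both estimates. For $p=0$, Poisson summation expresses $G$ as the periodization of $t^du(t\,\cdot)$ for a fixed Schwartz function $u$. This gives $|G|\lesssim W_t$. ∎

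**Proof of Lemma 2.** (i) The function $F_t*f$ belongs to $\mathcal F$ and has degree at most $t$. By (2.1), $f$ therefore gives mass $O(t^{-d}M(t))$ to every ball of radius $1/t$. Cut the torus into cubes of side comparable to $1/t$, each contained in such a ball. The maxima of $W_t(\vartheta-\cdot)$ over these cubes sum to $O(t^d)$, which proves the first claim.

If $f$ has degree at most $2t$, then $f=G*f$ with $G=\sum_\ell\varphi(|\ell|/4t)S_\ell$. Since $|G|\lesssim W_t$, the second claim follows.

(ii) Let $E=\{\ell\in U\cap\mathbb Z^d:|\ell|\le t/2\}$. Then $P(\partial)F_E=0$, so $M(t)\ge|E|\gtrsim t^{\dim U}$.

For the upper bound, let $\Gamma=V\cap\mathbb Z^d$ and let $\mathbb G\subset\mathbb T^d$ be its annihilator, with Haar probability $dy$. For $f\in\mathcal F$ of degree at most $t$, put
$$
f_V(\vartheta)=\int_{\mathbb G}f(\vartheta+y)\,dy=\sum_{\ell\in\Gamma}a_\ell(f)S_\ell(\vartheta).
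$$
By (2.3), $\|\Delta_jP(\partial)f_V\|_\infty\lesssim2^{-j\sigma}$. Apply Lemma 1 at scale $2^j$, with $\chi=1/P$ on $V\cap\{\frac12\le|\xi|\le2\}$. This gives $\|\Delta_jf_V\|_\infty\lesssim2^{-j(\sigma+\mu)}$, and hence $f_V\lesssim1$.

The part of the Fourier series of $f$ carried by a coset $\ell+\Gamma$ equals $\int_{\mathbb G}f(\vartheta+y)\overline{S_\ell(y)}\,dy$. Since $f\ge0$, its modulus is at most $f_V(\vartheta)$. Only $O(t^{d-\dim V})$ cosets meet the ball of radius $t$, which proves the bound. For the last assertion, take $V=\mathbb R\ell$ with $\ell\in\mathbb Z^d$ and $P(\ell)\ne0$. ∎

We use three standard facts from the geometry of numbers. Let $\Gamma$ be a lattice of rank $k$ and covolume $H$, and let $\mathcal K$ be a symmetric convex body in its span. Then
$$
\#(\mathcal K\cap\Gamma)\ge\frac{\operatorname{vol}\mathcal K}{2^kH},\qquad
\#(2\mathcal K\cap\Gamma)\le9^k\,\#(\mathcal K\cap\Gamma).\tag{5.1}
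$$
Indeed, taking differences shows that no translate of $\mathcal K/2$ contains more than $\#(\mathcal K\cap\Gamma)$ lattice points. The first bound follows by averaging over translates, and the second by covering. If moreover $\mathcal K\cap\Gamma$ has rank $k$, the inequality of Blichfeldt (1921) gives
$$
\#(\mathcal K\cap\Gamma)\le k!\,\frac{\operatorname{vol}\mathcal K}H+k\le(k+1)!\,\frac{\operatorname{vol}\mathcal K}H.\tag{5.2}
$$

**Proof of Proposition 3.** Let $E$ be the set counted by $N=N(t,\delta)$. The frequencies of $F_E$ satisfy $|\ell|\le2t$ and $|\langle\ell,\omega_i\rangle|\le2\delta_i$, and $\|F_E\|_r\le N^{1/r'}$. Apply Lemma 1 with $\chi=Q$ on the ball of radius $2$ and $\chi_i(x)=x^{m_i}$ on $[-2,2]$. This yields
$$
\|P(\partial)F_E\|_{\mathcal B^s_{r,q}}\lesssim t^s\|P(\partial)F_E\|_r\lesssim t^sAN^{1/r'} .
$$
Hence $1-\varepsilon+\varepsilon F_E\in\mathcal F$ for $\varepsilon=c\,h(t,\delta)/N$ and a small constant $c$. Its value at $0$ is at least $c\,h(t,\delta)$. Thus $M^*(T)\lesssim M(2T)\lesssim M(T)$.

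Conversely, let $f\in\mathcal F$ have degree at most $T$, so that $f=1+\sum_{2^j<2T}\Delta_jf$. Fix $j$, and put $t=2^{j+2}$ and $\delta_0=t^{1-\lceil s\rceil-\mu-d}$. For $|x|\le t/2$,
$$
1=\varphi(x/\delta_0)+\sum_\delta b^2(x/\delta),
$$
where $\delta$ runs over the powers of two in $[\delta_0,t/2]$. Insert this identity with $x=\langle\ell,\omega_i\rangle$, for each $i$, in the Fourier series of $\Delta_jf$. This splits $\Delta_jf$ into $O((j+1)^p)$ pieces, each with a vector of scales $\delta=(\delta_1,\dots,\delta_p)$. We claim that each piece $u$ satisfies $\|u\|_\infty\lesssim h(t,\delta)$.

By (5.1), $u$ has $O(N(t,\delta))$ nonzero coefficients. Each has modulus at most $1$, because $f$ is a density. Hence $\|u\|_\infty\lesssim N$.

If one of the factors defining $u$ is $\varphi(\cdot/\delta_0)$, then $(t^sA)^{-1}\ge t^d\gtrsim N$, and the claim follows. Otherwise, apply Lemma 1 to $\Delta_jP(\partial)f$, with $\chi_i(x)=b^2(x)x^{-m_i}$ and with $\chi$ supported in the unit ball and equal to $1/Q$ on $\{\frac18\le|\xi|\le\frac12\}$. The resulting convolution is $i^\mu Au$. Thus $\|u\|_\infty\lesssim N^{1/r}t^{-s}/A$, and the claim follows again.

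Summing over the pieces and over $j$, and using $M^*\ge1$, we get $M(T)\lesssim(\log2T)^{p+1}M^*(8T)$. Since $M(8T)\lesssim M(T)$, the proof is complete. ∎

### 5.2 Auxiliary probabilistic results

**Proof of Lemma 4.** Let $v=\mathbb E\widehat v_{j,k}$, so that $v\lesssim M(2^j)$ by Lemma 2. The summands of $\widehat v_{j,k}$ are bounded by $2^{jd}$ and have second moment at most $2^{jd}v$. By (2.2), those of $\widehat\beta_{j,k}$ are $O(2^{j(\mu+d/2)})$ and have second moment $O(2^{2j\mu}v)$. Also, $2^{jd}\log n\le n$ for $j<J_n$. Bernstein's inequality therefore gives, with probability at least $1-4n^{-4}$,
$$
|\widehat v_{j,k}-v|\le\sqrt{8v}+4\le\frac v2+8,\qquad
|\widehat\beta_{j,k}-\beta_{j,k}|\le C2^{j\mu}\sqrt{(1+v)\frac{\log n}n},
$$
where $C=C(d,P,\varphi)$. The first bound shows that $1+\widehat v_{j,k}$ and $1+v$ are comparable, with absolute constants. A union bound over the $O(n)$ pairs $(j,k)$ concludes the proof. ∎

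**Lemma 11.** *Let $t\ge1$ and $v>0$. Suppose that some $f_*\in\mathcal F$ is at least $v$ on $Z\ge1$ disjoint balls of radius $1/t$. Then, uniformly in $t,v,Z$,*
$$
\mathcal R_n\gtrsim\min\Big\{t^{-\sigma},\ t^{\mu+d/2}\sqrt{v\log(1+Z)/n}\Big\}.
$$

**Proof.** Fix a nonzero smooth function $u$, supported in the open unit ball of $\mathbb R^d$, with $\int u=0$. Taking Fourier transforms shows that $P(\partial)u\not\equiv0$. Put $u_z=u(t(\cdot-\vartheta_z))$, where $\vartheta_1,\dots,\vartheta_Z$ are the centres of the balls. For an integer $a>s/2$, Lemma 1, applied directly and with $\chi=b^2(|\xi|)|\xi|^{-2a}$, gives
$$\|\Delta_jP(\partial)u_z\|_r\lesssim t^{\mu-d/r}\min\{1,(t/2^j)^{2a}\}.$$
Hence $\|P(\partial)u_z\|_{\mathcal B^s_{r,q}}\lesssim t^{\mu+\sigma}$. Define
$$
f_0=\frac{1+f_*}2,\qquad f_z=f_0+\zeta u_z,\qquad
\zeta=c\min\Big\{t^{-\mu-\sigma},\sqrt{vt^d\log(1+Z)/n}\Big\}.
$$
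For small $c$, all these functions belong to $\mathcal F$. The functions $P(\partial)f_z$, $0\le z\le Z$, are at mutual distance $\gtrsim\zeta t^\mu$ in supremum norm. The Kullback–Leibler divergences satisfy
$$
KL(f_z^{\otimes n},f_0^{\otimes n})\le n\zeta^2\int\frac{u_z^2}{f_0}\lesssim\frac{n\zeta^2}{vt^d}\le c^2\log(1+Z).
$$
When these divergences are at most a small absolute multiple of $\log(1+Z)$, the minimax risk is at least a constant times the separation (Tsybakov, 2009, Theorem 2.2 for $Z=1$ and Theorem 2.5 for $Z\ge2$). Thus $\mathcal R_n\gtrsim\zeta t^\mu$. ∎

### 5.3 Main results

**Proof of Theorem 5.** If $|\widehat\beta-\beta|\le\tau/2$, both thresholding rules satisfy
$$|\eta(\widehat\beta,\tau)-\beta|\le3\min\{|\beta|,\tau/2\}.$$
Indeed, a discarded coefficient has error $|\beta|\le3\tau/2$, while a retained one has $|\beta|\ge\tau/2$ and error at most $3\tau/2$.

Note that $t_n\le2^{J_n}$. On the event of Lemma 4, the bounds (2.2) and (2.3) and the monotonicity of $M$ give
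$$
\|\widehat g_n-P(\partial)f\|_\infty\lesssim\sum_{2^j<t_n}2^{j(\mu+d/2)}\sqrt{M(t_n)\frac{\log n}n}+\sum_{2^j\ge t_n}2^{-j\sigma}\lesssim t_n^{-\sigma}.
$$
By (2.2) and (2.3), the error is always $O(2^{J_n(\mu+d)})=O(n)$. The complementary event therefore contributes $O(n^{-2})$, which is negligible because $t_n^{-\sigma}\ge n^{-1/2}$. ∎

**Proof of Theorem 6.** Suppose that $f_*\in\mathcal F$ has degree at most $t_n$, and that $f_*\gtrsim M(t_n)$ at $Z$ points with mutual distances $\gtrsim1/t_n$. Since $\|\nabla f_*\|_\infty\lesssim t_nM(t_n)$, the same lower bound holds on $Z$ disjoint balls of radius $c/t_n$. Lemma 11 and (3.1) then give
$$
\mathcal R_n\gtrsim t_n^{-\sigma}\min\big\{1,\sqrt{\log(1+Z)/\log n}\big\}.
$$
The definition of $M$ always allows $Z=1$, which proves the first claim. It remains to obtain $Z\gtrsim t_n$ in the three cases.

In case (b), take $f_*=1$. In case (c), take the kernel $F_E$ from the proof of Lemma 2(ii). It equals $|E|\approx M(t_n)$ along the nonzero subspace $U^\perp$.

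In case (a), we may assume $p\ge1$, since otherwise $M$ is bounded. Choose $f_*\in\mathcal F$ of degree at most $t_n$ with $f_*(0)=M(t_n)$. List the $\omega_i$ with their multiplicities as $u_1,\dots,u_a$, changing signs so that they lie in one open half-space. Then $u_I=\sum_{i\in I}u_i$ is nonzero for every nonempty $I\subset\{1,\dots,a\}$.

Inverting $Q$ on each dyadic annulus by Lemma 1 and using (2.3), we find $\|\partial_{u_1}\cdots\partial_{u_a}f_*\|_\infty\le C_1$, with $C_1$ independent of $n$. If $M(t_n)\le2C_1$, we use the uniform density instead. Otherwise, integrate this derivative over $[0,x]^a$ to obtain
$$
\Big|\sum_I(-1)^{|I|}f_*(xu_I)\Big|\le C_1\qquad(0\le x\le1).
$$
Since $f_*\ge0$, for each such $x$ there is a nonempty $I$ with $f_*(xu_I)\ge2^{-a-1}M(t_n)$. Let $x$ run over the multiples of $1/t_n$ in $[0,1/a]$. One set $I$ occurs for at least a fraction $2^{-a}$ of these values. The corresponding points $xu_I$ have the required properties. ∎

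**Proof of Theorem 7.** If $M$ is bounded, apply Theorem 6(b) and (3.1). If not, then for each $v$ some trigonometric polynomial in $\mathcal F$ exceeds $v$ on a fixed ball. Let $t=(n/(v\log n))^{1/(2\sigma+2\mu+d)}$. For large $n$, this ball contains at least $t$ disjoint balls of radius $1/t$. Lemma 11 gives $\mathcal R_n\ge c(v\log n/n)^{\alpha(0)}$ for large $n$, with $c$ independent of $v$. Hence the ratio tends to infinity.

*Necessity in (i) and (ii).* For an integer $N\ge2$ and a finitely supported probability vector $(\varepsilon_\ell)_{\ell\ne0}$, consider the density
$$
f=\sum_\ell\varepsilon_\ell F_{\{0,\ell,\dots,(N-1)\ell\}}=1+\sum_{0<|y|<N}\Big(1-\frac{|y|}N\Big)\sum_\ell\varepsilon_\ell S_{y\ell}.
$$
It satisfies $f(0)=N$. So $M$ is unbounded provided that, for each fixed $N$, the weights can make $\|P(\partial)f\|_{\mathcal B^s_{r,q}}$ arbitrarily small. If $P$ has a nontrivial integer zero, a point mass does this. Assume that it has none.

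In (i), the squared norm of a function $g$ is comparable to $\sum_\ell|\ell|^{2s}|a_\ell(g)|^2$. The homogeneity of $P$ and the triangle inequality in $y$ give
$$
\|P(\partial)f\|^2_{\mathcal B^s_{2,2}}\le C_N\sum_\ell\varepsilon_\ell^2P(\ell)^2|\ell|^{2s}.
$$
Take weights proportional to $P(\ell)^{-2}|\ell|^{-2s}$ on a finite set. The last sum is then the reciprocal of a partial sum of the series in (i), and it is arbitrarily small if that series diverges.

In (ii), let $\ell_j$ attain $\Omega_j$ and give it weight $\varepsilon_j$, adding the weights of repeated vectors. With $x_j=\varepsilon_j2^{js}\Omega_j^\mu$, we have
$$
2^{is}\|\Delta_iP(\partial)f\|_r\le C_N\sum_{j:\,2^i\le N2^{j+1}}2^{(i-j)s}x_j .
$$
Young's inequality gives $\|P(\partial)f\|_{\mathcal B^s_{r,q}}\le C_N'\|x\|_{\ell^q}$. The constraint $\sum_j\varepsilon_j=1$ reads $\sum_jx_j2^{-js}\Omega_j^{-\mu}=1$. If $(2^{-js}\Omega_j^{-\mu})_j\notin\ell^{q'}$, duality provides finitely supported nonnegative solutions with arbitrarily small $\|x\|_{\ell^q}$.

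*Sufficiency.* In (i), the Cauchy–Schwarz inequality bounds $\sum_\ell|a_\ell(f)|$ uniformly over $\mathcal F$.

In (ii), write $g=P(\partial)f$. By Hölder's inequality in $j$, it suffices to prove
$$
\|\Delta_jf\|_\infty\lesssim\Omega^{-\mu}\|\Delta_jg\|_1,\qquad\Omega=\Omega_{j+1}.\tag{5.3}
$$
The argument is a variant of Bohr's inequality for almost periodic functions; compare Rüssmann (1975).

Let $\check\varphi$ be the Schwartz function on $\mathbb R$ with Fourier transform $\varphi$. The function $\mathbb 1_{[0,\infty)}-\check\varphi*\mathbb 1_{[0,\infty)}$ is bounded, decays rapidly, and has Fourier transform $(1-\varphi(y))/(iy)$. Its $\mu$-fold convolution $w$ therefore satisfies $|w(x)|\lesssim(1+x^2)^{-1}$ and has Fourier transform $(iy)^{-\mu}$ for $|y|\ge1$. Comparing Fourier coefficients gives
$$
\Delta_jf(\vartheta)=\Omega^{-\mu}\int_{\mathbb R}w(x)\,\Delta_jg(\vartheta-x\omega/\Omega)\,dx .
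$$
We majorize both factors by band-limited functions. First,
$$|w(x)|\lesssim w_0(x):=\frac{\sin^2(x/4)}{x^2}+\frac{\cos^2(x/4)}{(x-2\pi)^2},$$
and $w_0$ is integrable with Fourier transform supported in $[-\frac12,\frac12]$. Second, with $t=2^j$, Lemma 1 and (2.1) give
$$|\Delta_jg|\lesssim W_t*|\Delta_jg|\lesssim u:=F_t*W_t*|\Delta_jg|.$$
The polynomial $u$ has degree at most $2^j$, and $a_0(u)\lesssim\|\Delta_jg\|_1$. Each of its nonzero frequencies satisfies $|\langle\ell,\omega\rangle|/\Omega\ge1$. Hence
$$
\int_{\mathbb R}w_0(x)\,u(\vartheta-x\omega/\Omega)\,dx=a_0(u)\int_{\mathbb R}w_0 ,
$$
which proves (5.3). ∎

**Proof of Theorem 8.** (i) We may assume $\gamma^*>0$. Take $\delta_i=t^{\gamma^*-d+1}$ for one index with $m_i=m^*$, and $\delta_i=t$ for the others. By (5.1), $N\gtrsim t^{\gamma^*}$. The definition of $\gamma^*$ gives
$$(t^sA)^{-1}=t^{m^*(d-\gamma^*)-\mu-s}=t^{\gamma^*/r'}.$$
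Hence $h(t,\delta)\gtrsim t^{\gamma^*}$, and Proposition 3 applies.

(ii) Let the $\omega_i$ be independent and uniform on the sphere, and let $\lambda>m^*$ and $\varepsilon>0$. Since $m_i/\lambda<1$ for all $i$, we have $\mathbb E|P(\ell)|^{-1/\lambda}\le C_\lambda|\ell|^{-\mu/\lambda}$. Therefore, almost surely,
$$
\sum_{\ell\ne0}|P(\ell)|^{-1/\lambda}|\ell|^{\mu/\lambda-d-\varepsilon}<\infty.\tag{5.4}
$$
If $s>dm^*-\mu$, choose $\lambda$ and $\varepsilon$ with $\lambda(d+\varepsilon)=\mu+s$. As $\lambda>1$, (5.4) implies $\sum_{\ell\ne0}|P(\ell)|^{-1}|\ell|^{-s}<\infty$. Every $f\in\mathcal F$ satisfies $|P(\ell)a_\ell(f)|\lesssim|\ell|^{-s}$, so $M$ is bounded.

Now let $s\le dm^*-\mu$. The power of $|\ell|$ in (5.4) is then negative. Each point counted by $N(t,\delta)$ has $|P(\ell)|\lesssim A$ and $|\ell|\le t$. Thus, with constants depending also on $\lambda$ and $\varepsilon$,
$$(N-1)A^{-1/\lambda}t^{\mu/\lambda-d-\varepsilon}\lesssim1 .$$
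If $N=1$, then $h\le1$. If $N\ge2$, then
$$
h(t,\delta)\lesssim\min\big\{N,\ N^{1/r-\lambda}\,t^{\lambda(d+\varepsilon)-\mu-s}\big\}\le t^{\frac{\lambda(d+\varepsilon)-\mu-s}{\lambda+1/r'}} .
$$
Let $\lambda\downarrow m^*$ and $\varepsilon\downarrow0$ along sequences. Proposition 3 gives $\overline\gamma\le\gamma^*$ almost surely, and (i) gives $\underline\gamma\ge\gamma^*$.

(iii) For fixed $t$, the height $M_P(t)$ is continuous in the coefficients of $P$. Indeed, a density $f$ of degree at most $t$ has $|a_\ell(f)|\le1$, so
$$\|\widetilde P(\partial)f\|_{\mathcal B^s_{r,q}}\le\|P(\partial)f\|_{\mathcal B^s_{r,q}}+\varepsilon L,$$
where $\varepsilon\to0$ as $\widetilde P\to P$, uniformly in $f$. Replacing $f$ by $(f+\varepsilon)/(1+\varepsilon)$ gives $M_{\widetilde P}(t)\ge M_P(t)/(1+\varepsilon)$, and the roles of $P$ and $\widetilde P$ can be exchanged.

Consequently, for each integer $k\geq2$, the following sets of directions are open:
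$$
\{M(t)<t^{\gamma^*+1/k}\text{ for some }t\ge k\},\qquad\{M(t)>t^{d-1-1/k}\text{ for some }t\ge k\}.
$$
The first is dense by (ii). The second contains every tuple in which $\omega_1$ is parallel to an integer vector, by Lemma 2(ii) with $U=\omega_1^\perp$, so it is dense too. On the intersection of all these sets, $\underline\gamma\le\gamma^*$ and $\overline\gamma\ge d-1$. The reverse inequalities follow from (i) and Lemma 2(ii). ∎

**Proof of Theorem 9.** Let $\gamma_{\max}$ denote the right-hand side. By Proposition 3, we may compute $\overline\gamma$ from $M^*$.

*Lower bound.* The terms with $\nu_k(\omega_i)=1$, which include those with $k=d$, are at most $\gamma^*$. They are covered by Theorem 8(i). For another term, take $1<\nu<\nu_k(\omega_i)$, put $\gamma=\gamma_k(m_i\nu)<k$, and assume $\gamma>0$.

There are sublattices $\Gamma$ of rank $k$ and arbitrarily large covolume $H$ with $|\pi_\Gamma\omega_i|\le H^{-\nu}$. Choose
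$$t=H^{1/(k-\gamma)},\qquad\delta_i=tH^{-\nu},$$
and let the other scales equal $t$. Every point of $\Gamma$ of norm at most $t$ is counted by $N(t,\delta)$. Hence (5.1) gives $N\gtrsim t^k/H=t^\gamma$. Also,
$$(t^sA)^{-1}=t^{m_i\nu(k-\gamma)-\mu-s}=t^{\gamma/r'}.$$
Thus $h(t,\delta)\gtrsim t^\gamma$ for arbitrarily large $t$. Letting $\nu\uparrow\nu_k(\omega_i)$ proves $\overline\gamma\ge\gamma_{\max}$.

*Reduction to one direction when $d=2$.* Suppose that $N(t,\delta)\ge2$, and let $\ell$ be a longest vector counted. Replacing $t$ by $|\ell|$ and each $\delta_i$ by $\min\{\delta_i,|\ell|\}$ preserves $N$ and does not decrease $h$. The $\omega_i$ are pairwise nonparallel vectors in the plane, so $|\langle\ell,\omega_i\rangle|\gtrsim|\ell|$ for all indices but at most one. For those indices we now have $\delta_i\approx t$. Replacing these $\delta_i$ by $t$ decreases $h$ by at most a constant factor.

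In both cases of the theorem, it therefore suffices to consider scale vectors with at most one entry different from $t$.

*Upper bound.* Suppose that $\gamma_{\max}<\gamma<\overline\gamma$. Since $h(t,\delta)\lesssim t^d$, there are a fixed index $i$ and a sequence of such pairs $(t,\delta)$, with $t\to\infty$, for which $h(t,\delta)\ge t^\gamma$. Write $\omega=\omega_i$ and $m=m_i$. Then
$$
N\ge t^\gamma,\qquad(\delta_i/t)^m\le N^{1/r}t^{-\mu-s-\gamma}.\tag{5.5}
$$
Let $V$ be the span of the points counted, and put $\Gamma=V\cap\mathbb Z^d$ and $H=H(\Gamma)$. Passing to a subsequence, we may assume that $k=\dim V\ge1$ is fixed. The body $\{x\in V:|x|\le t,\ |\langle x,\omega\rangle|\le\delta_i\}$ has volume $O(t^{k-1}\min\{t,\delta_i/|\pi_\Gamma\omega|\})$. By (5.2),
$$NH\lesssim t^k,\qquad NH|\pi_\Gamma\omega|\lesssim t^{k-1}\delta_i .$$
Combining these bounds with (5.5), and using $1/(rm)\le1$, we obtain
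$$
1\le H\lesssim t^{k-\gamma},\qquad H|\pi_\Gamma\omega|\lesssim t^{k-\gamma-u},\qquad\text{where }u=\frac{\mu+s+\gamma/r'}m.\tag{5.6}
$$
The inequality $\gamma>\gamma_d(m)$ implies $\gamma+u>d$. Hence $k-\gamma-u<0$ and $H|\pi_\Gamma\omega|\to0$. This excludes $k=d$, for which $H=|\pi_\Gamma\omega|=1$.

Suppose first that $H$ is bounded along a subsequence. Only finitely many lattices $\Gamma$ then occur, because $H$ is the norm of their integer Plücker vector. One of them must satisfy $\pi_\Gamma\omega=0$, and its sublattices show that $\nu_k(\omega)=\infty$. Then $\gamma>\gamma_{\max}\ge k$, which contradicts the first part of (5.6).

Therefore $H\to\infty$. This forces $\gamma<k$ and $t\gtrsim H^{1/(k-\gamma)}$. The second part of (5.6) now gives $|\pi_\Gamma\omega|\lesssim H^{-u/(k-\gamma)}$, so that $\nu_k(\omega)\ge u/(k-\gamma)$. Rearranging, we get $\gamma\le\gamma_k(m\nu_k(\omega))\le\gamma_{\max}$, a contradiction. ∎
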